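# Lower Bounds on the Parallel Complexity of the Random Assignment Problem with a Matroidal Family of Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the feasible sets of goods are the bases of a matroid, the extended probabilistic serial mechanism of Fujishige, Sano, and Zhan (2016) finds an ordinally efficient and envy-free random assignment for $n$ agents by at most $n$ successive line searches in a submodular polyhedron. We ask whether this solution, or any other with the same two properties, can be found in a small number of parallel steps.

We prove that every algorithm that learns the matroid through polynomially many rank evaluations and line searches of this kind needs $\Omega((n/\log n)^{1/6})$ adaptive rounds in the worst case. The bound is unconditional. It holds for randomized algorithms, for laminar matroids on at most $2n$ goods, and even if envy up to $n^{-1/2}$ is tolerated. We also prove that finding an ordinally efficient and exactly envy-free random assignment is $\mathsf P$-hard already when there is a single feasible set of goods.

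**Keywords:** Random assignment, probabilistic serial mechanism, envy-freeness, matroids, adaptive rounds, $\mathsf P$-completeness

## 1. Introduction

The probabilistic serial mechanism of Bogomolnaia and Moulin [2] lets agents consume their favorite remaining goods at equal speed and treats the amounts consumed as probabilities. Its outcome is ordinally efficient and envy-free. Fujishige, Sano, and Zhan [5] showed that both properties survive when the set of goods to be distributed is itself chosen from the bases of a matroid (see also [6]). Their procedure runs in strongly polynomial time, but each of its line searches needs the result of the preceding one.

In this paper we prove two limits on removing this dependence. A profile may have many efficient and envy-free solutions, and both results apply to an algorithm that is free to return any of them.

- Suppose that the matroid is given by an oracle which evaluates ranks and also performs the line searches of [5]. With polynomially many queries, $\Omega((n/\log n)^{1/6})$ rounds are necessary to find an ordinally efficient random assignment with envy at most $n^{-1/2}$ (Theorem 3.5 and Corollary 3.6). The same bound holds for drawing a single outcome of an efficient and envy-free lottery. On our instances either property alone can be obtained without any query.
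- Suppose that there is only one feasible set, as in [2]. Then finding an ordinally efficient and exactly envy-free random assignment is $\mathsf P$-hard (Theorem 4.2). Unless $\mathsf P=\mathsf{NC}$, it cannot be done in polylogarithmic time with polynomially many processors.

We know of no earlier lower bound on rounds, and no $\mathsf P$-hardness result, even for the probabilistic serial solution itself. The closest results concern other problems. Karp, Upfal, and Wigderson [11] proved a polynomial lower bound on rounds for finding a base with an independence oracle. With a rank oracle that task takes one round. Following Balkanski and Singer [1], Chakrabarty, Chen, and Khanna [3] proved that submodular function minimization and matroid intersection on $m$ elements need $\tilde\Omega(m^{1/3})$ rounds, and the first of these bounds was improved in [4]. These theorems do not settle our question, since our oracle performs the line searches itself. In fair division, round robin with a fixed order is complete for the comparator circuit class $\mathsf{CC}\subseteq\mathsf P$ [7, 8].

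From [1, 3] we borrow the method of hiding random partitions by concentration of measure. The idea that efficiency and envy-freeness force the probabilistic serial outcome when enough different preferences are present appears in the large-market theory of Liu and Pycia [13], and is related to the ordinal fairness of Hashimoto et al. [9]. We use finite versions of it with polynomially many auxiliary agents.

The main difficulty is to keep information alive during the eating process. Agents who exhaust a common constraint leave it together. A time lead handed from one group to another of equal size is therefore halved, and it becomes negligible after logarithmically many handovers. We let groups move past each other in opposite directions, as in a countercurrent heat exchanger, so that a lead survives polynomially many handovers.

Section 2 fixes the model. Section 3 proves the bound on rounds, Section 4 treats the case of a single feasible set, and Section 5 states what remains open.

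## 2. Definitions and Preliminaries

Let $N$ be a set of $n$ agents, each with a strict preference over a set $E$ of goods. Let $(E,\rho)$ be a matroid with rank function $\rho$ and $\rho(E)=n$. We write $x(X)=\sum_{e\in X}x(e)$ and $a^+=\max\{a,0\}$, denote by $\chi_e$ the unit vector of $e$, and put

$$\mathrm P(\rho)=\{x\in\mathbb R^E\mid \forall X\subseteq E:\ x(X)\le\rho(X)\},\qquad \mathrm B(\rho)=\{x\in\mathrm P(\rho)\mid x(E)=n\}.$$

For $x\in\mathrm P(\rho)$, let $\mathrm{sat}(x)$ be the set of goods $e$ such that $x+\alpha\chi_e\notin\mathrm P(\rho)$ for all $\alpha>0$.

An *assignment* gives one good to each agent so that the goods form a base. A *random assignment* is a nonnegative $N\times E$ matrix $P$ with row sums one whose vector $x_P$ of column sums lies in $\mathrm B(\rho)$. These matrices are exactly the expectations of lotteries over assignments [5, Proposition 4.1]. We call $P_i(X)=\sum_{e\in X}P(i,e)$ the *share* of $X$ held by agent $i$.

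A *top set* of an agent is an initial segment of her preference order. A random assignment $Q\ne P$ *dominates* $P$ if $Q_i(U)\ge P_i(U)$ for every agent $i$ and every top set $U$ of $i$. We call $P$ *ordinally efficient* if no random assignment dominates it. We call it *$\varepsilon$-envy-free* if

$$P_i(U)\ge P_j(U)-\varepsilon\qquad(\forall i,j\in N,\ \forall\text{ top sets }U\text{ of }i),\tag{2.1}$$

and *envy-free* if this holds with $\varepsilon=0$.

In the oracle model an algorithm knows $N$, $E$, and the preferences. It may ask two kinds of queries.

**Rank query:** Given $X\subseteq E$, the oracle returns $\rho(X)$.

**Line search query:** Given $x,b\in\mathbb R^E_{\ge0}$ with $b\ne0$, the oracle reports that $x\notin\mathrm P(\rho)$ if this is so. Otherwise it returns

$$\lambda^*=\max\{\lambda\ge0\mid x+\lambda b\in\mathrm P(\rho)\}\quad\text{and}\quad\mathrm{sat}(x+\lambda^*b).$$

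A *round* is a batch of queries chosen before any of them is answered. Computation between rounds is unrestricted. A line search query is what Step 1 of the procedure in [5] requires. Each execution of that step raises the rank of the saturated set, so the procedure uses at most $n$ rounds of one query each.

In all our instances $E$ is partitioned into *lots*, one of which is the *reserve* $Z$. Every agent ranks the goods of each lot consecutively, in a common order. An agent is described by a *list* of lots other than $Z$. She ranks the listed lots first, in the given order, then $Z$, and then the unlisted lots.

Efficiency enters the lower bounds only through the following facts.

**Lemma 2.1:** *Let $P$ be ordinally efficient.*

(a) *If agent $i$ prefers $e$ to $f$ and $P(i,f)>0$, then $x_P+\alpha(\chi_e-\chi_f)\notin\mathrm B(\rho)$ for all $\alpha>0$.*

(b) *If agent $i$ prefers lot $F$ to lot $F'$ and agent $j$ prefers $F'$ to $F$, then $P_i(F')=0$ or $P_j(F)=0$.*

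(c) *If an agent who lists $F$ has a positive share of $Z$, then only agents who list $F$ have positive shares of $F$.*

(Proof) If (a) fails, move a small amount of the probability of agent $i$ from $f$ to $e$. If (b) fails, let the two agents exchange small equal amounts. In either case the result dominates $P$. Statement (c) is (b) with $F'=Z$. □

## 3. A Lower Bound on the Number of Rounds

We construct one preference profile and a random matroid determined by hidden bits. Every efficient and nearly envy-free solution will reveal most of a set of bits that queries can reach only after many rounds.

### 3.1. The instances

Let $L$ and $\ell$ be positive integers, and put

$$K=500L,\quad T=KL,\quad s=8K^2\ell,\quad R=10K,\quad h=2sR+20s,\quad \varepsilon=\frac1{4K^3}.\tag{3.1}$$

Let $n\ge328K^6\ell$. Define $\varphi(q)=q(K-q)/K$ for $q=0,\dots,K$. Since $\varphi(0)=\varphi(K)=0$, we may regard $\varphi$ as a function on $\mathbb Z_K$. It satisfies

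$$|\varphi(q\pm1)-\varphi(q)|\le1,\qquad \frac{\varphi(q-1)+\varphi(q+1)}2=\varphi(q)-\frac1K\qquad(q\ne0).\tag{3.2}$$

**Teams and crews:** There are $2K$ *teams* $(j,+)$ and $(j,-)$, where $j\in\mathbb Z_K$. At *stage* $t\in\{0,\dots,T\}$, team $(j,\pm)$ is at *site* $j\pm t\in\mathbb Z_K$. Thus every site holds two teams at every stage, and they arrive from opposite sides. Each team consists of $s$ pairs of *crews*. Each crew consists of $RK^2$ agents, whom we call *runners*.

**Colors:** At every stage one crew of each pair has color $0$ and the other has color $1$. The colors at stage $0$ are fixed and known. Whenever a team is at site $0$ at a stage $t\ge1$, each of its pairs is colored afresh by an independent fair bit, which we say is *drawn at stage $t$*. The new colors apply from stage $t$ until the team next reaches site $0$, which happens $K$ stages later.

**Goods:** A crew with site $q$ and color $c$ at stage $0$ has an *initial lot* of $R(K-c\varphi(q))$ goods. This number is a positive integer.

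For each $t\in\{1,\dots,T\}$ and each site $q$ there is a set $G_{t,q}$ of goods, called a *gate*. It consists of

- an *ordinary lot* of $3R$ goods for each of the $4s$ crews at site $q$ at stage $t$, and
- two more lots of $9s$ goods each, called *anchors*.

An ordinary lot has the color of its crew at stage $t$. The two anchors have the fixed colors $0$ and $1$. Denote by $G^c_{t,q}$ the set of goods of color $c$ in the gate.

**Matroid:** A set $X\subseteq E$ is independent if, for all $t$, $q$, and $c$,

$$|X\cap G_{t,q}|\le4sR,\tag{3.3}$$

$$|X\cap G^c_{t,q}|\le h.\tag{3.4}$$

This is a laminar matroid. It is the direct sum of the gates, each of rank $4sR$, and the free matroid on the initial lots and $Z$. A nonnegative vector lies in $\mathrm P(\rho)$ exactly when its entries are at most one and it satisfies the linear versions of (3.3) and (3.4).

**Preferences:** A runner lists the initial lot of her crew, followed by its ordinary lots in the order of stages $1,\dots,T$. For every ordinary lot $F$ we add five agents, called *monitors*.

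- Monitor $m_F$ lists $F$, followed by all lots that precede $F$ in the list of its crew.
- For each of the two anchors $A$ in the gate of $F$, monitor $m_{FA}$ has the list $(F,A)$ and monitor $m_{AF}$ has the list $(A,F)$.

Every agent ranks her unlisted anchors below all other lots. The remaining choices of order are fixed arbitrarily.

There are $4KsRK^2+20KsT\le328K^6\ell$ runners and monitors. We add agents with empty lists until there are $n$ agents, and choose $|Z|$ so that $\rho(E)=n$. The rank of $E\setminus Z$ is at most $4KsR(K+T)\le n/250$. Hence

$$|Z|\ge n/2,\qquad |E|=n+KT(8sR+18s)\le2n.\tag{3.5}$$

The goods and the preferences do not depend on the random bits. Only the constraints (3.4) do.

We first observe that each of the two required properties is easy to obtain by itself.

**Proposition 3.1:** *There is one assignment that is feasible and ordinally efficient for all values of the bits. There is also one random assignment that is feasible and envy-free for all values of the bits.*

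(Proof) First let runners of each crew take its initial goods one at a time. Next, for $t=1,\dots,T$, let $R$ further runners of each crew take the first $R$ goods of its ordinary lot of stage $t$. There are enough runners because $K+T\le K^2$. Finally let the remaining agents take the goods of $Z$ in order. Each gate supplies $2sR$ goods of each color, so we obtain a base.

Each agent takes her best good outside the span of the goods taken earlier. By induction along this order, a lottery that gives each agent at least the same share of each of her top sets gives her the same good with probability one. Hence the assignment is ordinally efficient.

Dividing the same base equally among all agents gives an envy-free random assignment. □

### 3.2. Consequences of efficiency and envy-freeness

Fix the bits, let $P$ be ordinally efficient and $\varepsilon$-envy-free, and write $x=x_P$. For a runner $i$, let $a_i(t)$ be her share of the top set formed by her initial lot and her ordinary lots of stages $1,\dots,t$. Define

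$$\beta_c(t,q)=K+\frac1K+\Bigl(1+\frac4K\Bigr)t-c\,\varphi(q).\tag{3.6}$$

The next lemma bounds these shares. The bound is smaller for color $1$, and this remains so although colors are repeatedly redrawn.

**Lemma 3.2:** *If the crew of runner $i$ has site $q$ and color $c$ at stage $t$, then $a_i(t)\le\beta_c(t,q)/K^2$.*

(Proof) We use induction on $t$. By (2.1), every runner in the crew of $i$ has a share of at least $a_i(0)-\varepsilon$ of its initial lot. Thus $a_i(0)\le(K-c\varphi(q))/K^2+\varepsilon$, which proves the case $t=0$.

Let $t\ge1$, fix $q$ and $c$, and put $\beta=\beta_c(t,q)$. Let $\mathcal F$ be the set of the $2s$ ordinary lots in $G^c_{t,q}$, and let $A$ be the anchor in $G^c_{t,q}$. For $F\in\mathcal F$, let $q_F$ be the site of its crew at stage $t-1$, and put

$$\beta_F=\begin{cases}\beta_c(t-1,q_F)&\text{if }q\ne0,\\ \beta_0(t-1,q_F)&\text{if }q=0.\end{cases}$$

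Colors change only at site $0$, and $\beta_1\le\beta_0$. Hence the induction hypothesis gives $a_i(t-1)\le\beta_F/K^2$ for every runner $i$ in the crew of $F$. Each of the two teams contributes $s$ lots to $\mathcal F$, so (3.2) and (3.6) yield

$$0\le\beta-\beta_F\le3\quad(\forall F\in\mathcal F),\qquad \sum_{F\in\mathcal F}(\beta-\beta_F)\ge2s\Bigl(1+\frac3K\Bigr).\tag{3.7}$$

Let $\tau$ be the maximum of $P_{m_F}(F)$ over $F\in\mathcal F$, and let $F^*$ attain it. Consider a runner $i$ in the crew of some $F\in\mathcal F$. If $P_i(F)=0$, then $a_i(t)=a_i(t-1)\le\beta/K^2$. If $P_i(F)>0$, then by Lemma 2.1(b) monitor $m_F$ has no share of the lots that precede $F$ in the list of $i$. Applying (2.1) to the union of the lots listed by $m_F$, we get

$$a_i(t)\le P_{m_F}(F)+\varepsilon\le\tau+\varepsilon.$$

It therefore suffices to prove $\tau+\varepsilon\le\beta/K^2$. Suppose that this fails.

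We claim that $m_{AF^*}$ has no share of $F^*$. If some good $e\in A$ has $x(e)<1$, the claim follows from Lemma 2.1(a), because $A$ and $F^*$ have the same gate and color. Otherwise $x(A)=9s$. Only $8s$ agents list $A$, so some agent who does not list it has a positive share of it. She prefers $F^*$ to $A$, and the claim follows from Lemma 2.1(b).

Comparing $m_{AF^*}$ with $m_{F^*}$ on the top set $A\cup F^*$, we now obtain

$$P_{m_{AF^*}}(A)\ge\tau-\varepsilon.$$

Let $F\in\mathcal F$ satisfy $x(F)<3R$. Some good $e\in F$ has $x(e)<1$, so $m_{FA}$ has no share of $A$ by Lemma 2.1(a). Comparing $m_{FA}$ with $m_{AF^*}$ on $F\cup A$ gives $P_{m_{FA}}(F)\ge\tau-2\varepsilon$. Comparing a runner $i$ in the crew of $F$ with $m_{FA}$ gives $a_i(t)\ge\tau-3\varepsilon$. Therefore

$$P_i(F)=a_i(t)-a_i(t-1)\ge\frac{\beta-\beta_F}{K^2}-4\varepsilon.$$

Summing over the $RK^2$ runners of the crew, we get

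$$x(F)\ge R\Bigl(\beta-\beta_F-\frac1K\Bigr).\tag{3.8}$$

By (3.7), inequality (3.8) also holds when $x(F)=3R$. Summing it over $\mathcal F$ gives

$$x(G^c_{t,q})\ge2sR\Bigl(1+\frac2K\Bigr)=2sR+40s>h,$$

which contradicts $x\in\mathrm B(\rho)$. □

Since a whole base must be distributed, the bounds of Lemma 3.2 are nearly attained on average. This lets us read colors from $P$. For a crew $C$ put

$$a(C)=\frac1R\sum_{i\in C}a_i(T).$$

Call a pair of crews *central* if its site at stage $T$ satisfies $K/4\le q\le3K/4$. The number $J$ of central pairs is at least $sK$. For each of them, *guess* that the crew with the smaller value of $a(C)$ has color $1$ at stage $T$, breaking ties by a fixed rule. These guesses depend only on the matrix $P$.

**Lemma 3.3:** *Fewer than $J/4$ of the guesses are wrong.*

(Proof) By (3.5), some agent has a share of at least $1/2$ of $Z$. By (2.1), every runner has a share of at least $1/2-\varepsilon$ of the union of $Z$ and her listed lots. Lemma 3.2 gives $a_i(T)<1/4$, so every runner has a positive share of $Z$. By Lemma 2.1(c), initial and ordinary lots go only to agents who list them.

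Let $I$ be the number of goods in initial lots. For each of the $KT$ gates there are $18s$ goods in anchors and $20s$ monitors. Hence

$$R\sum_Ca(C)\ge I+KT(4sR-38s).\tag{3.9}$$

For a crew $C$ with site $q$ and color $c$ at stage $T$, put $d(C)=\beta_c(T,q)-a(C)$. This is nonnegative by Lemma 3.2. At stages $0$ and $T$ alike, each site holds $2s$ crews of each color. The sum of $\beta_c(T,q)$ over all $4Ks$ crews is therefore $I/R+4s+4KsT+16sT$. Together with (3.9) this gives

$$\sum_Cd(C)\le4s+16sT+3.8\,sT\le20sT=\frac{sK^2}{25}.\tag{3.10}$$

Suppose that the guess is wrong for a central pair at site $q$, whose crews $C_0$ and $C_1$ have colors $0$ and $1$. Then $a(C_0)\le a(C_1)\le\beta_1(T,q)$, so $d(C_0)\ge\varphi(q)\ge3K/16$. By (3.10) there are at most $16sK/75<J/4$ such pairs. □

### 3.3. What the queries reveal

Let $\mathbf M$ be the random matroid of Section 3.1. For $r\ge1$, call a gate *$r$-late* if its stage is at least $rK$. Let $\mathbf M_r$ be the matroid obtained by dropping (3.4) in all $r$-late gates. Two facts follow from the definition of the colors.

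1. The matroid $\mathbf M_r$ depends only on bits drawn before stage $rK$.
2. The colors in an $r$-late gate are determined by $2s$ independent bits drawn after stage $(r-1)K$.

**Lemma 3.4:** *Consider a query that depends only on bits drawn up to stage $(r-1)K$. The probability that $\mathbf M$ and $\mathbf M_r$ answer it differently is at most $2KTe^{-\ell}$.*

(Proof) Condition on those bits, so that the query is fixed. For each $r$-late gate $G$ we define, from the query alone, a vector $y_G$ in

$$Y_G=\{y\in[0,1]^G\mid y(G)\le4sR\}.$$

For a rank query $X$, let $y_G$ be the characteristic vector of a fixed subset of $X\cap G$ of size $\min\{|X\cap G|,4sR\}$. For a line search query $(x,b)$, let $y_G=0$ if $x|_G\notin Y_G$. Otherwise let $y_G$ be the largest vector in $Y_G$ of the form $(x+\lambda b)|_G$ with $\lambda\ge0$.

Suppose that

$$y_G(G^c)<h\qquad(\forall\ r\text{-late gates }G,\ \forall c\in\{0,1\}).\tag{3.11}$$

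Then a rank query has the same answer in both matroids, because ranks add over gates and the chosen subsets are independent in $\mathbf M$.

For a line search query, a vector $x$ that is infeasible for $\mathbf M_r$ is also infeasible for $\mathbf M$. If $x$ is feasible for $\mathbf M_r$, let $z=x+\lambda^*b$ be the endpoint for $\mathbf M_r$. We have $z|_G\le y_G$ for every $r$-late gate, so $z$ satisfies all the dropped constraints strictly. Hence $x$ and $z$ are feasible for $\mathbf M$, and both $\lambda^*$ and $\mathrm{sat}(z)$ are the same in the two matroids.

It remains to estimate the probability of (3.11). For fixed $G$ and $c$, the anchor contributes at most $9s$ to $y_G(G^c)$. The ordinary lots contribute a sum of $2s$ independent random variables with values in $[0,3R]$, and this sum has expectation at most $2sR$. By Hoeffding's inequality [10],

$$\Pr[y_G(G^c)\ge h]\le\exp\Bigl(-\frac{2(11s)^2}{2s(3R)^2}\Bigr)=\exp\Bigl(-\frac{121s}{900K^2}\Bigr)\le e^{-\ell}.$$

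There are at most $2KT$ choices of $G$ and $c$. □

We can now prove the main theorem.

**Theorem 3.5:** *Let $L$, $\ell$, and $n$ be positive integers with $n\ge328(500L)^6\ell$. There are a preference profile for $n$ agents on at most $2n$ goods and a distribution on laminar matroids of rank $n$ with the following property. Any randomized algorithm that asks at most $\Gamma$ rank and line search queries in fewer than $L$ rounds returns an ordinally efficient and $n^{-1/2}$-envy-free random assignment with probability at most $(\Gamma+1)ne^{-\ell}$.*

(Proof) Use the instances of Section 3.1, and note that $n^{-1/2}\le\varepsilon$. By conditioning on its own random choices we may assume that the algorithm is deterministic. We may also assume that it respects both limits and returns some matrix for every sequence of answers.

Consider the simulated execution in which the queries of round $r$ are answered according to $\mathbf M_r$. By induction and the first fact above, its queries in round $r$ depend only on bits drawn before stage $(r-1)K$. By Lemma 3.4, all its answers agree with those of $\mathbf M$ except with probability at most $2KT\Gamma e^{-\ell}$. When they all agree, the simulated and the real executions coincide.

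The output of the simulated execution depends only on bits drawn before stage $(L-1)K$. The colors of the $J$ central pairs at stage $T=LK$ are given by independent bits drawn after that stage. Hence the number of wrong guesses made from this output is binomial with parameters $J$ and $1/2$. It is smaller than $J/4$ with probability at most $e^{-J/8}\le e^{-\ell}$.

By Lemma 3.3, the real execution succeeds with probability at most $(2KT\Gamma+1)e^{-\ell}\le(\Gamma+1)ne^{-\ell}$. □

The bound also applies to mechanisms that draw an assignment without computing its probabilities.

**Corollary 3.6:** *Consider a randomized algorithm for laminar matroids on at most $2n$ goods that asks polynomially many rank and line search queries. It needs $\Omega((n/\log n)^{1/6})$ rounds in the worst case if it has either of the following guarantees on every instance.*

(i) *With probability at least $1/2$ it returns an ordinally efficient and $n^{-1/2}$-envy-free random assignment.*

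(ii) *It returns an assignment whose expectation is ordinally efficient and envy-free.*

(Proof) For (i), suppose that $\Gamma\le n^k$ for a constant $k$. Apply Theorem 3.5 with $\ell=\lceil(k+3)\ln n\rceil$ and the largest admissible $L$.

For (ii), let $P$ be the expectation. Run $n^2$ independent copies in parallel, and let $Q$ be the average of their outputs. Each output has positive probability, so $P=\gamma Q+(1-\gamma)P'$ for some $\gamma>0$ and some random assignment $P'$. If $Q$ were dominated, then $P$ would be dominated too. Thus $Q$ is ordinally efficient.

By Hoeffding's inequality, each of the at most $2n^3$ inequalities (2.1) with tolerance $n^{-1/2}$ fails for $Q$ with probability at most $e^{-n/2}$. For large $n$ we therefore obtain guarantee (i) with the same number of rounds. □

## 4. The Case of a Single Feasible Set

We now assume that $|E|=n$ and that $E$ is the only base. No oracle is needed, and the question becomes one of computation. We first describe profiles on which efficiency and envy-freeness determine all shares of lots, and then use them to evaluate circuits.

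### 4.1. Profiles defined by graphs

Let $G$ be a loopless multigraph with vertex set $V$ and maximum degree at most $D$, where $D$ is a positive integer. Let $H$ and $c(v)$ $(v\in V)$ be positive integers with $c(v)<DH/2$.

Regard each vertex $v$ as a lot of $c(v)$ goods. For each edge $uv$, take $H$ agents with the list $(u,v)$ and $H$ agents with the list $(v,u)$. Add agents with the list $(v)$ until exactly $DH$ lists begin with $v$. Then $n=DH|V|$, and the reserve has $|Z|=n-\sum_vc(v)>n/2$ goods.

**Lemma 4.1:** *The system*

$$D\theta_v+\sum_{uv}(\theta_v-\theta_u)^+=c(v)\qquad(\forall v\in V),\tag{4.1}$$

*where the sum runs over the edges at $v$ with multiplicity, has a unique solution. In every ordinally efficient and envy-free random assignment, an agent with the list $(u,v)$ has the share $(\theta_v-\theta_u)^+/H$ of lot $v$.*

(Proof) Let $P$ be ordinally efficient and envy-free. Such a matrix exists by [2]. All agents whose lists begin with $v$ have the same share of $v$, which we denote by $\theta_v/H$. It is at most $c(v)/(DH)<1/2$.

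Two agents with the lists $(u,v)$ and $(v,u)$ have equal shares of their common top set $u\cup v$. By Lemma 2.1(b), one of them has no share of her second lot. The common share is therefore $\max\{\theta_u,\theta_v\}/H$, which gives the stated formula.

In particular, every agent has a share of less than $1/2$ of her listed lots. Some agent has a share of more than $1/2$ of $Z$, so envy-freeness gives every agent a positive share of $Z$. By Lemma 2.1(c), lot $v$ goes only to agents who list it. Summing their shares gives (4.1).

If $\theta$ and $\theta'$ are distinct solutions, we may assume that $\theta_v-\theta'_v$ has a positive maximum over $V$. At a vertex attaining it, the left-hand side of (4.1) is strictly larger for $\theta$ than for $\theta'$, a contradiction. □

**Example 1:** Let $G$ be a single edge $uv$ and let $D=1$. Then

$$\theta_v=\min\Bigl\{c(v),\ \frac{c(u)+c(v)}2\Bigr\}.$$

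Thus $\theta_v$ reacts to $c(u)$ on only one side of a threshold. This is the nonlinearity used below.

### 4.2. Evaluation of circuits

By Ladner's theorem [12], evaluating a Boolean circuit of AND and NOT gates on a given input is $\mathsf P$-complete under logarithmic-space reductions.

We rewrite such an evaluation as a sequence of bits $z_1=0$, $z_2=1$, $z_3,\dots,z_k$, where $k\ge3$ and $z_k$ is the output. For each $j\ge3$ there will be indices $j_1,j_2,j_3<j$ such that

$$z_j=(z_{j_1}+z_{j_2}+z_{j_3}-1)^+.\tag{4.2}$$

To achieve this, store each value $p$ together with its complement $\bar p$. A bit is copied by $(p+1+0-1)^+$, and a NOT gate copies the two stored bits in reverse order. For an AND gate with inputs $p$ and $p'$, use

$$p\wedge p'=(p+p'+0-1)^+,\qquad w=(p+\bar p'+0-1)^+,\qquad \overline{p\wedge p'}=(\bar p+w+1-1)^+.$$

The last formula is correct because $\bar p$ and $w$ are never both one. The indices can be generated in logarithmic space without knowing the values. We extend (4.2) to $j=1$ and $j=2$ by the index triples $(1,1,1)$ and $(1,2,2)$, respectively.

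**Theorem 4.2:** *Given a Boolean circuit and its input, one can construct in logarithmic space a profile with $n$ agents and $n$ goods, an agent $i$, and a set $F$ of goods such that every ordinally efficient and envy-free random assignment $P$ satisfies*

$$P_i(F)>0\iff\text{the circuit outputs }1.$$

*Hence finding such a random assignment is $\mathsf P$-hard. For the probabilistic serial solution, deciding whether a given agent has a positive share of a given set is $\mathsf P$-complete.*

(Proof) Define a multigraph with layers $t=2,\dots,k$. Layer $t$ has vertices $v_{t,j}$ for $1\le j\le t$. If $t\ge3$, it also has vertices $u_{t,j}$ for $1\le j\le t$. For $t\ge3$ and $j\le t$, join

- $u_{t,j}$ to $v_{t-1,j_1}$, $v_{t-1,j_2}$, and $v_{t-1,j_3}$,
- $v_{t,j}$ twice to $v_{t-1,1}$ and once to $v_{t-1,2}$, and
- $u_{t,j}$ to $v_{t,j}$, calling these two vertices *partners*.

All degrees are at most $D=6k+4$. Put $H=2k+3$. Let $c(v_{2,j})=2D-z_j$ for $j=1,2$, and let $c(w)=Dt+3$ for every vertex $w$ of layer $t\ge3$. These data meet the conditions of Section 4.1, and the resulting profile can be written down in logarithmic space.

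We solve (4.1) in the form $\theta_w=t-y(w)$ for $w$ in layer $t$. Put $y(v_{2,j})=z_j/D$. For a vertex $w$ of a later layer with partner $w'$, define recursively

$$\hat y(w)=\frac1{D+3}\sum_uy(u),\qquad y(w)=\hat y(w)+\frac{(\hat y(w')-\hat y(w))^+}{D+4},\tag{4.3}$$

where the sum runs over the three edges from $w$ to the preceding layer.

By induction $0\le y(w)<1$. Thus $\theta$ increases strictly from each layer to the next, and edges to the next layer contribute nothing to (4.1). The equations of layer $2$ hold. For a later vertex $w$, equation (4.1) becomes

$$(D+3)\bigl(y(w)-\hat y(w)\bigr)=\bigl(y(w')-y(w)\bigr)^+.\tag{4.4}$$

To check this, name two partners so that $\Delta=\hat y(w')-\hat y(w)\ge0$. Then (4.3) gives

$$y(w')=\hat y(w'),\qquad y(w)=\hat y(w)+\frac{\Delta}{D+4},\qquad y(w')-y(w)=\frac{D+3}{D+4}\,\Delta.\tag{4.5}$$

So (4.4) holds at both partners, and we have found the solution of (4.1).

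We next show that there are numbers $\alpha_t$ and $\sigma_t>0$ such that

$$y(v_{t,j})=\alpha_t+\sigma_tz_j\qquad(\forall j\le t).\tag{4.6}$$

For $t=2$ take $\alpha_2=0$ and $\sigma_2=1/D$. Assume (4.6) for layer $t-1$. Then

$$\hat y(v_{t,j})=\frac{3\alpha_{t-1}+\sigma_{t-1}}{D+3},\qquad \hat y(u_{t,j})-\hat y(v_{t,j})=\frac{\sigma_{t-1}(z_{j_1}+z_{j_2}+z_{j_3}-1)}{D+3}.\tag{4.7}$$

Let $\alpha_t$ be the first quantity in (4.7), which does not depend on $j$, and let $\sigma_t=\sigma_{t-1}/((D+3)(D+4))$. Now (4.6) follows from (4.2) and (4.3).

Take an agent $i$ with the list $(u_{k,k},v_{k,k})$, and let $F=v_{k,k}$. By Lemma 4.1, $P_i(F)>0$ exactly when $y(u_{k,k})>y(v_{k,k})$. By (4.5), (4.7), and (4.2), this is equivalent to $z_k=1$.

Finally, the probabilistic serial solution is ordinally efficient and envy-free [2]. It is computable in polynomial time, since it has at most $n$ phases and each multiplies the common denominator by at most $n$. This gives membership in $\mathsf P$. □

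As in Section 3, the hardness needs both properties. The uniform matrix is envy-free. A perfect matching that minimizes the sum of preference ranks is ordinally efficient, and it can be found in randomized polylogarithmic time with polynomially many processors [14].

## 5. Concluding Remarks

With polynomially many rank and line search queries, the $n$ rounds used by the procedure of [5] cannot be reduced to $o((n/\log n)^{1/6})$, even by choosing a different efficient and envy-free solution. We have not determined the correct exponent, which lies between $1/6$ and $1$. We also leave open whether ordinal efficiency alone can be achieved in polylogarithmically many rounds for every matroid.

Theorem 3.5 tolerates envy $n^{-1/2}$, whereas Theorem 4.2 assumes exact envy-freeness and uses exponentially small differences. There is a reason to expect this contrast. With a single feasible set, cut each good into $k$ equal pieces and let the agents pick pieces by round robin. The result is $1/k$-envy-free, and it is ordinally efficient because it is an eating process with varying speeds [2]. Since round robin is in $\mathsf{CC}$ [8], an extension of Theorem 4.2 to inverse-polynomial envy should not be expected unless $\mathsf{CC}=\mathsf P$.
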